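\documentclass{amsart}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks[1]

\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Permutation Martingales and Doob's Constant]%
{The Exact Order of the Gap in Doob's Inequality for Symmetric Statistics of a Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pozdnyakov and Steele built martingales from symmetric polynomials of a sample drawn without replacement, and they obtained
permutation inequalities by applying Doob's $L^2$ inequality with its constant $4$. We determine how far this constant
can be lowered for all such martingales of degree at most $d$, uniformly over the population and the sample size.
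For $d\geq 3$ the best constant falls short of $4$ by an amount that lies between two positive absolute multiples of
$1/(\log d\,\sqrt{\log\log d})$. The same holds for the conditional expectation martingales of general
symmetric statistics of order $d$.
\end{abstract}

\maketitle

\section{Introduction: A Question About the Constant Four}

List a population of $n$ distinct real numbers in uniformly random order $X_1,\dots,X_n$. Put
$A_k=\{X_1,\dots,X_k\}$ and $\F_k=\sigma(X_1,\dots,X_k)$. Pozdnyakov and Steele (2012) observed that products of
power sums, such as $S_k=\sum_{i\leq k}X_i$ and $T_k=\sum_{i\leq k}X_i^2$, have conditional expectations that obey
a closed linear recursion. For a population with sum zero, the recursion leads in degrees one and two to the martingales
\begin{equation}\label{eq:PS}
\frac{S_k}{n-k}\qquad\text{and}\qquad \frac{(n-1)S_k^2-k(T_n-T_k)}{(n-k)(n-k-1)}.
\end{equation}
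Doob's inequality turns these into their Max-Averages Inequality and their Quadratic Permutation Inequality, each with
the constant $4$. They asked whether $4$ is best possible in the first, and they pointed out that the construction continues in higher degrees.

We put their question to the construction as a whole. How far can the $4$ be lowered for \emph{all} of its martingales
of degree $d$?

Fix a sample size $1\leq m<n$. A statistic $F=f(A_m)$ has \emph{order at most $d$} if it is a linear combination of
the indicators $\one\{B\subset A_m\}$ with $|B|\leq d$. This class contains every $U$-statistic with a kernel of $d$ variables.
It also contains every symmetric polynomial in $X_1,\dots,X_m$ of total degree at most $d$, and for such polynomials the
recursion computes the martingale
$$
U_k=E[F\mid\F_k],\qquad 0\leq k\leq m.
$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.

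\noindent{\rm (i)} If $d\geq3$, $1\leq m<n$, and $F=f(A_m)$ has order at most $d$, then
$$
E\max_{0\leq k\leq m}U_k^2\leq\Big(4-\frac{c}{\log d\,\sqrt{\log\log d}}\Big)EF^2 .
$$
{\rm (ii)} For every population of size $n\geq3$ there are $m<n$ and a nonzero $F=f(A_m)$ with
$$
E\max_{0\leq k\leq m}U_k^2\geq\Big(4-\frac{C}{\log n\,\sqrt{\log\log n}}\Big)EF^2 .
$$
\end{theorem}

Every function of $A_m$ has order less than $n$. By interpolation and symmetrization, it is also a symmetric polynomial of total
degree less than $n^2$. Hence, if $K_d$ is the best constant over all populations and sample sizes, then
$$
4-K_d\asymp\frac1{\log d\,\sqrt{\log\log d}}\qquad (d\geq 3),
$$
whether $d$ bounds the order or the total degree.

For unrestricted martingales the constant $4$ is sharp (Dubins and Gilat (1978)), and Cox (1984) studied the improvement available when the
number of steps is bounded. Wilf (1962) showed that the $n$-term section of Hardy's inequality has a gap asymptotic to $16\pi^2/(\log n)^2$.
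In part (i) the number of steps is unlimited. The gap comes from the bound on the order, together with the fact that $F$ does not depend on the sequence
in which the sample was drawn.

We give the example first and the general bound afterwards. Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute
constants, and $c$ is a positive absolute constant that may change from line to line.

\section{The Gap in Doob's Inequality}

Let $V_0,\dots,V_m$ be a bounded nonnegative martingale. Put $M_k=\max_{j\leq k}V_j$, with $M_k=0$ for $k<0$, and let
$M=M_m$ and $\Delta_k=M_k-M_{k-1}$. Since $V_k=M_k$ whenever $\Delta_k>0$, the increment of $M_k^2-2M_kV_k$ is
$-\Delta_k^2-2M_{k-1}(V_k-V_{k-1})$. Therefore
\begin{equation}\label{eq:doob1}
E[2M_kV_k-M_k^2]=E\sum_{j=0}^k\Delta_j^2,
\end{equation}
and the case $k=m$ can be rearranged as
\begin{equation}\label{eq:doob2}
4EV_m^2-EM^2=E(M-2V_m)^2+2E\sum_{k=0}^m\Delta_k^2 .
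\end{equation}
This is the pathwise proof of Doob's inequality (see Acciaio et al.\ (2013)) with its remainder retained. It says that the gap is small exactly when
the maximum grows in small steps and ends near twice the terminal value. For related stability estimates see Kami\'nski and Os\c ekowski (2025).

\section{An Example That Comes Close}\label{sec:example}

Let $L$ be a large power of $2$, and put
$$
N=2L^2,\qquad \ell=2\log_2L,\qquad \beta=\sqrt{\log L}.
$$
We first choose the distribution of $F$. For $0\leq y\leq N$ let $a_y=(4+\min(y,N-y)/L)^2$, and for $y<N$ let
$$
\lambda_y=\frac2L-\log\frac{a_{y+1}}{a_y},\qquad R_y=\lceil L^2\lambda_y\rceil,\qquad q_y=1-(1-L^{-2})^{R_y}.
$$
Then $L\lambda_y\in[3/2,5/2]$, $L\lambda_y=2+O(a_y^{-1/2})$, and $q_y=\lambda_y+O(L^{-2})$. The sequence $q_y$ is nondecreasing
because $\log a_y$ is concave.

Suppose that labels $0,\dots,N-1$ \emph{fail} independently with probabilities $q_y$. Let $Y$ be the least label that fails, with $Y=N$ if none does.
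Put $v_y=e^{y/L}$ and $u_N=v_N$, and define $u_y$ for $y<N$ by
$$
v_y=q_yu_y+(1-q_y)v_{y+1}.
$$
Our statistic will be $F=u_Y$. For $y<N$, the ratio $u_y/v_y=1-(L\lambda_y)^{-1}+O(1/L)$ is nondecreasing, lies in $[1/4,2/3]$, and
equals $1/2+O(a_y^{-1/2})$. Also $P(Y\geq y)\asymp a_yv_y^{-2}$. Summation gives
\begin{equation}\label{eq:ideal}
EF^2\asymp Ev_Y^2\asymp L^3,\qquad E(v_Y-2F)^2\lesssim L,\qquad v_N^2P(Y=N)\lesssim1 .
\end{equation}
With general failure probabilities $p_z$, the mean of $u_Y$ is
\begin{equation}\label{eq:Phi}
\Phi(p)=u_0+\sum_{y=1}^N(u_y-u_{y-1})\prod_{z<y}(1-p_z).
\end{equation}
All coefficients here are positive, and $\Phi(p)=v_j$ when $p_z=q_z\one\{z\geq j\}$.

If the labels were revealed one after another, we would have a discrete martingale of Dubins--Gilat type with maximum $v_Y$.
We must make a random sample reveal them in nearly this order, and without appreciable upward jumps.

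Let $m=\lceil e^{3N/\beta}\rceil$, let $n\geq m^4$, and put $w_z=\lceil Le^{z/\beta}\rceil$. Give label $z$ a collection of $R_z$ \emph{groups},
each with $\ell$ \emph{components}. For each component, mark every $w_z$-subset of the population with probability
$1-2^{-1/\binom m{w_z}}$, with all marks independent of one another and of the draws. A component has \emph{arrived} by time $k$
if $A_k$ contains one of its marked sets. A label fails if, in one of its groups, all components have arrived by time $m$.
Given the draws, the components are independent and each arrives with probability $1/2$. Thus the labels fail independently with
probabilities $q_z$.

For now we keep the marks random. Let $\mathcal G_k$ be generated by $\F_k$ and the marks on subsets of $A_k$.
Let $P^z_k$ be the conditional probability, given $\mathcal G_k$, that label $z$ fails. The martingales $P^z$ are independent, and
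$$
V_k:=E[F\mid\mathcal G_k]=\Phi(P^0_k,\dots,P_k^{N-1}).
$$

Define $t=t_z(k)$ by $e^{-t}=\binom k{w_z}/\binom m{w_z}$. A component of label $z$ that is missing at time $k$ arrives later with
conditional probability $x=1-2^{e^{-t}-1}$. The function
$$
I(t)=\frac{x\log(1/x)}{1-x}
$$
has a positive derivative and increases from $0$ to $\log2$. Choose $t_*$ with $I(t_*)=\frac12\log2$, so that $\ell I(t_*)=\log L$.
Put $k_j=m-\lfloor t_*me^{-j/\beta}/L\rfloor$ for $0\leq j\leq N$. Since $e^{-t}=\prod_{a<w_z}\{1-(m-k)/(m-a)\}$, we have
\begin{equation}\label{eq:clock}
t_z(k_j)=t_*e^{-(j-z)/\beta}\{1+O(1/L)\}.
\end{equation}
The next lemma says that label $z$ is revealed near time $k_z$.

\begin{lemma}\label{lm:reveal}
Let $i=j-z$ and $p=P^z_{k_j}$.

\noindent{\rm (a)} If $i\leq0$, then $L\,E|p-q_z|\lesssim e^{-c\sqrt{|i|}}$.

\noindent{\rm (b)} If $0\leq i\leq\beta^4$, then $E\min(Lp,1)\lesssim e^{-c\sqrt i}$.

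\noindent{\rm (c)} If $i>\beta^4$, the probability that label $z$ fails but has no complete group at time $k_j$ is at most $L^{-2}e^{-i/(2\beta)}$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Suppose $1\leq|i|\leq\beta$. A group with $J$ missing components is completed with conditional probability $\xi=x^J$.
Under the measure with density $\xi/E\xi$, that is, given completion, $J$ is binomial with parameters $\ell$ and $x/(1-x)$.
Under this measure $\log(L\xi)$ has mean $\ell\{I(t_*)-I(t)\}$. By \eqref{eq:clock} the mean has the sign of $i$ and has size at least $c\beta|i|$.
Since $\ell\asymp\beta^2$ and $\log(1/x)\asymp1$, Hoeffding's inequality shows that $\log(L\xi)$ deviates from its mean by
more than half that size with probability $O(e^{-ci^2})$.

Let $S$ be the sum of $\xi$ over the groups of the label, so $ES\asymp1/L$ and $p\leq S$. For $i>0$, subadditivity gives
$$
E\min(Lp,1)\leq R_z\,L\,E\big[\xi\min\{1,(L\xi)^{-1}\}\big]\lesssim e^{-ci^2}.
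$$
For $i<0$, the terms of $S$ that exceed $e^{-c\beta|i|}/L$ have total mean $O(e^{-ci^2}/L)$, and the sum of the others has variance
$O(e^{-c\beta|i|}/L^2)$. Hence $L\,E|S-ES|\lesssim e^{-ci^2}$. The same bound holds for $L\,E|p-q_z|$, because $Ep=q_z$ and
$|p-S|\leq\min(S,S^2)\lesssim L^{-2}+|S-ES|$.

The process $|P^z_k-q_z|$ is a submartingale and $\min(LP^z_k,1)$ is a supermartingale. So the bounds at
$|i|=\lfloor\beta\rfloor$ persist for larger $|i|$, and this suffices for $|i|\leq\beta^4$.

If $i<-\beta^4$, note that $q_z-p$ is at most the probability that some component has arrived, which is at most $R_z\ell e^{-t}$, and that
$E|p-q_z|=2E(q_z-p)^+$. If $i>\beta^4$, the probability that some component arrives in $(k_j,m]$ is at most $R_z\ell t$.
In both cases \eqref{eq:clock} completes the proof.
\end{proof}

A label is a ``tribes'' function of Ben-Or and Linial (1985). Its abrupt disclosure is the kind of transition seen in Derrida's (1981) random energy model,
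and the width $1/\beta$ is the square-root correction familiar from Strassen's (1962) coding theorem.

\section{The Maximum of the Example}

\begin{lemma}\label{lm:max}
For $M=\max_kV_k$ and every $y<N$,
$$E[(M/v_y-1)^2\mid Y=y]\lesssim L^{-2}.$$
\end{lemma}

\begin{proof}
Condition on $Y=y$. The labels remain independent. Those above $y$ keep their laws, each label below $y$ has its law changed by a density
of at most $2$, and label $y$ is conditioned to fail.

\emph{The lower deviation.} For $j\leq y$ put $D_z(j)=L|P^z_{k_j}-q_z\one\{z\geq j\}|$. By \eqref{eq:Phi},
$$
V_{k_j}\geq v_j\Big(1-\frac2L\sum_zD_z(j)\Big).
$$
Under the conditional law we have
\begin{equation}\label{eq:D}
E\sqrt{D_z(j)}\lesssim e^{-c\sqrt{|z-j|}}\quad(z\neq y),\qquad P(D_y(j)>1)\lesssim e^{-c\sqrt{y-j}}.
\end{equation}
To check this, write $p=P^z_{k_j}$ and use the following unconditional estimates. For $z\geq j$, $z\neq y$, use Lemma \ref{lm:reveal}(a).
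For $0<j-z\leq\beta^4$, use (b) and $(E\sqrt{Lp})^2\leq E\min(Lp,1)\,E(1+Lp)$. For $j-z>\beta^4$, the integral of $p$ over
the event that $z$ does not fail is $Ep(1-p)$, which is bounded by the probability in (c). For $z=y$, the required probability is
$E[p;D_y(j)>1]/q_y\lesssim L\,E|p-q_y|$.

Let $i\geq1$ satisfy $12i\leq y$, and consider the six indices $j=y-2i,y-4i,\dots,y-12i$. The six sums $\sum_{|z-j|<i}D_z(j)$ are
independent. By \eqref{eq:D} and subadditivity of the square root, each exceeds $i$ with probability $O(i^{-1/2})$, while each complementary sum exceeds $2$
with probability $O(e^{-c\sqrt i})$. Thus
$$
P\{M<v_y(1-18i/L)\}\lesssim i^{-3}.
$$
For $12i>y$ this probability is zero, since $M\geq v_0$. Summing over $i$ bounds the lower deviation.

\emph{The upper deviation.} For $j>y$ put
$$
\Xi_j=L\sum_{z\geq j}\max_{k\leq k_j}\log^+\frac{1-P^z_k}{1-q_z},
$$
where $k_{N+1}=m$ and empty sums are zero. Including the factor $L$, the summands are independent and lie in $[0,3]$.
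Doob's inequality gives
$$
E\max_{k\leq k_j}\{(q_z-P_k^z)^+\}^2\leq4q_zE|P^z_{k_j}-q_z|,
$$
so by Lemma \ref{lm:reveal}(a) their means have a bounded sum. Hence $Ee^{\Xi_j}\lesssim1$.
For $0\leq i\leq N-y$ and $k\leq k_{y+i+1}$, formula \eqref{eq:Phi} gives
\begin{equation}\label{eq:upper}
V_k/v_y\leq\tfrac23P^y_k+(1-P^y_k)\exp\{(i+1+\Xi_{y+i+1})/L\}.
\end{equation}

Let $B_0$ be the sure event, and for $i\geq1$ let $B_i$ be the event that $V_k>v_y$ for some $k\in[k_{y+i},k_{y+i+1}]$.
If $1\leq i\leq\beta^4$, then $B_i$ requires either $\Xi_{y+i+1}>i$ or $P_k^y<12i/L$ for some $k\geq k_{y+i}$.
By optional stopping, the probability of the second event, given that $y$ fails, is at most the unconditional
expectation $E\min(P^y_{k_{y+i}},12i/L)/q_y$. So $P(B_i)\lesssim e^{-c\sqrt i}$ by Lemma \ref{lm:reveal}(b).
If $i>\beta^4$, then $B_i$ requires $P^y_{k_{y+i}}<1$, so $P(B_i)\leq e^{-i/(2\beta)}$ by (c).
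By \eqref{eq:upper} and Cauchy's inequality,
$$
E\{(M/v_y-1)^+\}^2\lesssim L^{-2}\sum_{i\geq0}(i+1)^2e^{2i/L}P(B_i)^{1/2}\lesssim L^{-2}.\qedhere
$$
\end{proof}

The upward jumps are negligible. An arrival can only lower $V$, and each probability $x$ changes by at most $w_N/m$ in one step.
Thus $\Delta_k\lesssim v_NNL\ell w_N/m\leq1/v_N$ for $k\geq1$, and so $\sum_k\Delta_k^2\lesssim1$.
Combining this with \eqref{eq:doob2}, \eqref{eq:ideal} and Lemma \ref{lm:max}, we get
\begin{equation}\label{eq:annealed}
4EF^2-EM^2\lesssim L\lesssim L^{-2}EF^2 .
\end{equation}

It remains to fix the marks. Let $U_k$ be the conditional expectation of $F$ given $\F_k$ and \emph{all} marks.
Compute $F'$ from the same marks and a second, conditionally independent, continuation of the first $k$ draws. Then
$$
E(U_k-V_k)^2=E(F-V_k)(F'-V_k).
$$
Given $\mathcal G_k$ and two disjoint continuations, $F$ and $F'$ use disjoint sets of further marks, so they are independent with mean $V_k$.
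The continuations meet with probability at most $m^2/(n-m)$. Hence
$$
E\max_k(U_k-V_k)^2\leq\frac{(m+1)m^2v_N^2}{n-m}\leq L^{-3},
$$
and \eqref{eq:annealed} remains true with $\max_kU_k$ in place of $M$. That inequality is an average over the marks, so it holds
for some fixed choice of them. We have proved the following.

\begin{proposition}\label{pr:example}
If $L$ is a sufficiently large power of $2$ and $\log n\geq25L^2/\sqrt{\log L}$, then there are $m<n$ and a positive statistic $F=f(A_m)$ with
$$E\max_{k\leq m}U_k^2\geq\{4-O(L^{-2})\}EF^2.$$
\end{proposition}

The largest admissible $L$ has $L^2\asymp\log n\sqrt{\log\log n}$. This proves Theorem \ref{thm:main}(ii), since bounded $n$ can be absorbed in $C$.

\section{Locating the Growth of the Maximum}\label{sec:windows}

We turn to part (i). From now on $F$ has order at most $d$, where $d\geq 3$, and
$$
EF^2=1,\qquad E\max_kU_k^2\geq4-\delta,\qquad b=\log(1/\delta),
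$$
where $\delta>0$ is smaller than a suitable absolute constant. We release the notation of the example and put
$V_k=V(A_k)=E[\,|F|\mid\F_k]$. Since $V_k\geq|U_k|$, identities \eqref{eq:doob1} and \eqref{eq:doob2} give
\begin{equation}\label{eq:near}
E(M-2V_m)^2\leq\delta,\qquad E\sum_k\Delta_k^2\leq\delta,\qquad E[M_k(M-M_k)]\leq3\sqrt\delta .
\end{equation}
For the last bound, write the expectation as $E[M_k(M-2V_m)]+E[2M_kV_k-M_k^2]$.

We integrate over levels $y>0$ with the measure $dy^2=2y\,dy$. Let $\tau_y$ be the first time at which $V\geq y$, and let $o_y=V_{\tau_y}-y$,
with $o_y=0$ if $M<y$. Then
\begin{equation}\label{eq:overshoot}
\int P(M\geq y)\,dy^2\leq4,\qquad \int\frac{Eo_y}y\,dy^2=E\sum_k\Delta_k^2\leq\delta .
\end{equation}

\begin{lemma}\label{lm:label}
Let $0<\varepsilon\leq1/10$. Put $y_j=e^{j\varepsilon}y$, $E_y=\{y_{-1}\leq2V_m\leq y_2\}$ and $\pi^y_k=P(E_y\mid\F_k)$. Then
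$\int P(E_y)\,dy^2\lesssim\varepsilon$, and
$$
\int P(E_y,\,M\geq y_3)\,dy^2+\int E\big[(\varepsilon/2-\pi^y_{\tau_y})^+;M\geq y\big]\,dy^2\lesssim\frac\delta\varepsilon .
$$
\end{lemma}

\begin{proof}
The first claim follows from $EV_m^2=1$. Either of the events $E_y\cap\{M\geq y_3\}$ and $E_y^c\cap\{y\leq M<y_1\}$ forces $M$ and $2V_m$ to differ by
a factor of at least $e^\varepsilon$. For a given outcome, the levels at which one of these events occurs have measure
$O(\varepsilon\max(M,2V_m)^2)$. If there are any such levels, this is $O((M-2V_m)^2/\varepsilon)$. So both events have integrated probability
$O(\delta/\varepsilon)$. Finally, on $\{M\geq y\}$ the maximal inequality gives
$$
P(M<y_1\mid\F_{\tau_y})\geq1-V_{\tau_y}/y_1\geq\varepsilon/2-o_y/y,
$$
and we apply \eqref{eq:overshoot}.
\end{proof}

The order of $F$ is used only once, to confine the growth of $M_k$ to $O(\log d)$ time scales. We need the harmonic decomposition, as presented in
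Filmus and Mossel (2019, Theorems 3.6 and 3.10, Lemmas 3.7 and 3.12). Put $\rho=\min(m,n-m)$, and identify a set with its indicator vector $z$.
Every function of $A_m$ is a sum $\sum_{j\leq\rho}f_j$, where $f_j$ is a linear combination of products of $j$ differences $z_a-z_{a'}$ on disjoint pairs.
For each $k$ the variables $f_j(A_k)$ are orthogonal, and, as $k$ varies, $Ef_j(A_k)^2$ is proportional to the product of falling factorials $(k)_j(n-k)_j$.

If the order is at most $d$, then $f_j=0$ for $j>d$. Indeed, a set $B$ with $|B|\leq d$ misses one of the $j$ pairs, and
transposing that pair shows that the product is orthogonal to $\one\{B\subset A_m\}$. A one-step calculation gives
$E[f_j(A_{k+1})\mid\F_k]=\{1-j/(n-k)\}f_j(A_k)$. So conditioning on $\F_k$ multiplies the squared norm of $f_j(A_m)$ by
$$
\lambda_j(k)=\frac{(k)_j(n-m)_j}{(m)_j(n-k)_j},
$$
and $\lambda_j(k)\leq\lambda_1(k)$ for $j\geq1$.

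Let $r_0=\min\{m,200(n-m)\}$ and $k^-=m-r_0+\lfloor r_0/100\rfloor$. Then $\lambda_1(k^-)\leq1/100$. Since $V_0^2\leq\delta$, we obtain
$EM_{k^-}^2\leq4(\delta+1/100)\leq0.1$.

Next let $r=\lfloor\rho/(400d)\rfloor$. For $j\leq\min(d,\rho)$ we have $1-\lambda_j(m-r)\leq4dr/\rho\leq1/100$. Thus
$\|V_m-V_{m-r}\|_2\leq\|F-U_{m-r}\|_2\leq0.1$, and Doob's inequality gives $\|M-M_{m-r}\|_2\leq0.2$.
Put $k^+=m-r-\lceil\delta^{-1/2}\rceil$. By \eqref{eq:near} and Cauchy's inequality, $E(M_{m-r}-M_{k^+})^2\leq2\sqrt\delta$. Hence $EM_{k^+}^2\geq3$,
and in particular $k^+>k^-$.

We start a \emph{window} at each time $k_w=m-r_w\leq k^+$, where $r_w=\lceil(1-10^{-4})^wr_0\rceil$ for $w=0,1,\dots$.
Since $r_0/(m-k^+)\lesssim d$, there are $O(\log d)$ windows, and each has $r_w\geq\delta^{-1/2}$.

Each window gets its own continuous clock $t\in[0,4]$. Every element outside $A_{k_w}$ is \emph{called} at the times of an independent
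Poisson process. The rates are equal, their sum is $r_w/1000$, and an element is drawn at its first call. This realizes the same
sequence of draws, and the call times and draw times are independent of that sequence. Within a window we write $V_t$, $M_t$, $\pi^y_t$ and $\tau_y$
in this clock, with everything frozen after draw $m$. The symbol $M$ still denotes the overall maximum.

With probability at least $0.9$, the draws numbered between $k_w+1.35r_w/1000$ and $k_w+1.65r_w/1000$ are all made during $(1.3,1.7]$.
These ranges cover $(k^-,k^+]$, so
\begin{equation}\label{eq:growth}
\sum_wE(M_{1.7}^2-M_{1.3}^2)\geq2 .
\end{equation}
On the other hand, a window has more than $r_w/2$ calls with probability at most $e^{-cr_w}$. So any fixed draw is made in $O(1)$ windows on average. For nonnegative
functions $Z_k$ of the sequence of draws, this gives
\begin{equation}\label{eq:overlap}
\sum_wE\sum_{k\text{ drawn in window }w}Z_k\lesssim E\sum_kZ_k .
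\end{equation}

For a quantity $Z$ depending on a window and a level, we write
$$
\bS[Z]=\sum_w\int E[Z]\,dy^2 .
$$
Below we form sets from calls whose total Poisson duration is at most $4$. By independence, the event that $M\geq y$ and there are more than $r_w/2$ such calls has
$\bS$-measure at most $4\sum_we^{-cr_w}\leq\delta^{10}$. We discard this event where necessary, so that $V$ is evaluated only on sets of size at most $m$.

\section{A Device for Hiding Extra Draws}

Suppose we condition on $E_y$ and then slip some unconditioned draws into the sample. If they cannot be detected, the maximum must still
stop near $y$, so they cannot raise it much. The conditioning has entropy of order $b$, which would ordinarily let us add draws for a time of order $1/b$.
We shall hide draws for a time of order $1/\sqrt b$, at the price of rejecting a few of them.

Let $\Pi_t$ be the vector of call counts in a window. Write $\int dx$ for summation over elements, weighted by their call rates, and put
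$\partial_xG(\omega)=G(\omega+x)-G(\omega)$. Let $p_4$ be a function of $\Pi_4$ that is bounded between two positive constants. Put
$$
p_t(\Pi_t)=E[p_4\mid\Pi_t],\qquad d\Q=p_4\,dP,\qquad H=E[p_4\log p_4]-p_0\log p_0,
$$
and let $\mu_t$ be the distribution of $\Pi_t$ under the finite measure $\Q$.

Consider the following experiment. Run $\Pi$ under $\Q$ until time $2$. During $[2,2+\theta]$, where $\theta\leq1$, \emph{offer} calls from an independent
Poisson process with the original rates. A call of $x$ offered at time $s$ is \emph{accepted} with probability $\kappa_s(\omega_s,x)$, where $\omega_s$ is
$\Pi_2$ plus the calls accepted before $s$. Meanwhile an \emph{alarm} rings at rate $\psi_s^+(\omega_s)$. Put
$$
\Lambda=\int_2^{2+\theta}\!\!\int\{1-\kappa_s(\omega_s,x)\}\,dx\,ds .
$$
Given $\Pi$, the accepted calls and the alarms, the rejected calls form a Poisson process with intensity $1-\kappa_s(\omega_s,x)$ and mean total $\Lambda$.

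\begin{lemma}\label{lm:hide}
One can choose $\kappa$ and $\psi$ so that the following hold.

\noindent{\rm (a)} On the event of no alarm, the distribution of $\omega_{2+\theta}$ is dominated by $\mu_{2+\theta}$.

\noindent{\rm (b)} The integral of $\Lambda$ over that event is $O(\theta H)$.

\noindent{\rm (c)} If $\Pi$ is run under a measure $\nu\leq\Q$ of total mass $|\nu|$, the event of an alarm has measure $O(\theta\sqrt{H|\nu|})$.
\end{lemma}

\begin{proof}
Under $\Q$, calls occur with intensity $g_u=p_u(\Pi_u+x)/p_u(\Pi_u)$ relative to $dx\,du$. Compensating the jumps of $p_u\log p_u$ gives the usual entropy formula
\begin{equation}\label{eq:entropy}
H=\int_0^4E\Big[p_u\int(g_u\log g_u-g_u+1)\,dx\Big]du .
\end{equation}
For $2\leq s\leq3$ define
$$
\kappa_s(\omega,x)=\int_3^4\Q(g_u\geq\tfrac12\mid\Pi_s=\omega)\,du .
$$
By \eqref{eq:entropy}, the $\mu_s$-integral of $\int(1-\kappa_s)\,dx$ is $O(H)$. Thus (b) will follow once (a) is known for every $\theta$.

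Let $G$ be bounded, and put $\mathcal L_sG=\int\kappa_s\,\partial_xG\,dx$. For each $x$ the process $p_t(\Pi_t+x)$ is a martingale under $P$. So, for every $u\in[3,4]$,
$$
\frac d{ds}\mu_s(G)=E\int p_s(\Pi_s+x)\,\partial_xG(\Pi_s)\,dx=E\int p_u(\Pi_u+x)\,\partial_xG(\Pi_s)\,dx .
$$
Put $G_u(\omega)=E[G(\Pi_s)\mid\Pi_u=\omega]$. Given $\Pi_u$, each call precedes time $s$ independently with probability $s/u$, so
$\partial_xG_u(\Pi_u)=(s/u)E[\partial_xG(\Pi_s)\mid\Pi_u]$. With $\phi_u=g_u^{-1}\one\{g_u\geq\frac12\}-1$ we therefore have
\begin{equation}\label{eq:defect}
\mu_s(\mathcal L_sG)-\frac d{ds}\mu_s(G)=\int_3^4\frac us\,E\Big[p_u\int g_u\,\phi_u\,\partial_xG_u(\Pi_u)\,dx\Big]du .
\end{equation}

We apply Cauchy's inequality with the weight $p_ug_u$. First, $g_u\phi_u^2\lesssim g_u\log g_u-g_u+1$, so the integral of $\phi_u^2$ is $O(H)$.
Second, the integral of $(\partial_xG_u)^2$ is the $\Q$-integral of the sum of the squared jumps of $G_u(\Pi_u)$ over $[3,4]$.
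This process is a \emph{reversed} martingale under $\Q$, because weighting by a function of $\Pi_4$ does not change the law of the past given the present and the future.
So the second integral is at most $\mu_s(G^2)$.

It follows that the left side of \eqref{eq:defect} equals $\mu_s(\psi_sG)$ for a function $\psi_s$ with $\mu_s(\psi_s^2)\lesssim H$. This is our choice of $\psi$, and
$$
\frac d{ds}\mu_s=\mathcal L_s^*\mu_s-\psi_s\mu_s\geq\mathcal L_s^*\mu_s-\psi_s^+\mu_s .
$$
The distribution of $\omega_s$ before the first alarm satisfies the last relation with equality and starts from $\mu_2$. Comparing the two
systems, by induction on the number of calls in $\omega$, proves (a). Under $\nu$ the corresponding distribution $\nu_s$ is dominated by $\mu_s$ and has mass at most $|\nu|$.
Hence $\nu_s(\psi_s^+)\lesssim\sqrt{H|\nu|}$, and integration gives (c).
\end{proof}

Pairing a forward martingale with a reversed one is an old idea; see Stein (1970) on symmetric semigroups and Lyons and Zheng (1988).
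Filmus and Mossel (2019) use it along random increasing chains of sets.

\section{A Speed Limit for the Maximum}

For an interval $I\subset[1,2]$ define
$$
R_I(h,\eta)=\frac1h\sum_w\int_{[t,t+h]\subset I}E\big(e^{-2\eta}V_{t+h}^2-M_t^2\big)^+dt,
$$
and define $R_I^*(h,\eta)$ in the same way with $M_{t+h}$ in place of $V_{t+h}$. The latter measures the part of the growth of $M_t^2$ that occurs when
$\log M_t$ gains more than $\eta$ in time $h$.

\begin{lemma}\label{lm:relations}
For $\eta>0$ and every integer $q\geq1$,
\begin{equation}\label{eq:sub}
R^*_I(qh,q\eta)\leq R_I^*(h,\eta).
\end{equation}
For $0<\eta\leq1/4$ one also has
\begin{align}
R_I^*(h,2\eta)&\lesssim\log(1/\eta)\,R_I(h,\eta),\label{eq:log}\\
R_I^*(h,2\eta)&\leq O(R_I(h,\eta))+e^{12\eta}R_I^*(h/2,4\eta).\label{eq:rec}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:sub}, telescope over the $q$ subintervals. For the other bounds, condition on the past at time $t$. Put $a=M_t$ and $D=E(e^{-2\eta}V_{t+h}^2-a^2)^+$. We must estimate
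$$
\int_a^\infty P(M_{t+h}\geq e^{2\eta}y)\,dy^2 .
$$
By the submartingale maximal inequality, the integrand is at most $D/(e^{2\eta}y^2-a^2)$. The range $y\leq e^{6\eta}a$ therefore contributes $O(D)$.
The remaining range contributes $e^{12\eta}E(e^{-16\eta}M_{t+h}^2-a^2)^+$. With \eqref{eq:sub} this gives \eqref{eq:rec}.

Similarly, the range $y\leq4a$ contributes $O(D\log(1/\eta))$. By Doob's inequality the rest is at most
$4E\{(M_{t+h}-2a)^+\}^2\leq16E\{(V_{t+h}-2a)^+\}^2\lesssim D$. This gives \eqref{eq:log}.
\end{proof}

Our first application of the hiding device tolerates no rejections.

\begin{lemma}\label{lm:crude}
If $0<h\leq1/10$ and $4\sqrt\delta\leq\eta\leq1/4$, then $R_I(h,\eta)\lesssim\delta/\eta^2+hb$.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lm:label} with $\varepsilon=\eta/4$, write $\tau=\tau_y$, and put
$$
T(\theta)=\bS\big[\one\{\tau\in I,\ V_{\tau(1+\theta/2)}\geq y_4\}\big].
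$$
The quantity $(e^{-2\eta}V_{t+h}^2-M_t^2)^+$ is the measure of the levels with $t<\tau\leq t+h$ and $V_{t+h}\geq y_4$. Substituting $t+h=\tau(1+\theta/2)$ gives
\begin{equation}\label{eq:RT}
R_I(h,\eta)\leq\frac1h\int_0^{2h}T(\theta)\,d\theta .
\end{equation}

Fix $w$ and $y$, and condition on $\F_{k_w}$. We may suppose that level $y$ has not yet been reached. Apply Lemma \ref{lm:hide} with
$$
p_4=\delta+\pi^y_4\,\one\{\text{there are at most }r_w\text{ calls}\}.
$$
The function $\varphi(u)=(u+\delta)\log(1+u/\delta)$ is convex, with $\varphi(0)=0$ and $0\leq\varphi'\leq b+2$ on $[0,1]$. Hence
$$
H=E\varphi(p_4-\delta)-\varphi(p_0-\delta)\leq E\varphi(\pi_4^y)-\varphi(\pi_0^y)+(b+2)e^{-cr_w}\pi_0^y .
$$
Apply \eqref{eq:overlap} to the predictable increments of the submartingale $\varphi(\pi^y_k)$. This gives $\sum_wEH\lesssim bP(E_y)$, and so
$\bS[H]\lesssim\varepsilon b$.

We run the experiment under the measure
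$$
d\nu=\one\{\tau\in I\}\min\{1,\varepsilon/(4p_\tau)\}\,d\Q,
$$
and we write $\nu$ also for the resulting measure on the whole experiment. On the past at time $\tau$, its density with respect to $P$ is
$\one\{\tau\in I\}\min(p_\tau,\varepsilon/4)$. In particular $\bS[|\nu|]\lesssim\varepsilon$.

Give each offered call an independent uniform \emph{stamp} in $[0,2]$, and stamp each original call in $[0,2]$ with its own time.
Let $A$ be the set drawn by time $\tau$, and let $J$ consist of all offered calls with stamp at most $\tau$.
Given the original path, $J$ is a Poisson block of duration $\theta\tau/2$. So, given the past at $\tau$, the variable $V(A\cup J)$ has the
law that $V_{\tau(1+\theta/2)}$ has under $P$. Outside the discarded event $p_\tau\geq\pi^y_\tau/2$, and Lemma \ref{lm:label} yields
$$
\varepsilon T(\theta)\lesssim\delta/\varepsilon+\bS\big[\nu\{V(A\cup J)\geq y_4\}\big].
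$$

The \emph{merged path} consists of the original and the accepted calls, taken in the order of their stamps. If the experiment is run under $\Q$, these stamps are
independent and uniform given the final count vector and the alarms. Since $\nu\leq\Q$, Lemma \ref{lm:hide}(a) shows that
$$
\nu\{\text{no alarm, and $V$ reaches $y_3$ on the merged path}\}\leq\Q(0<\tau_{y_3}\leq2+\theta).
$$
By \eqref{eq:overlap} and Lemma \ref{lm:label}, applying $\bS$ to the right side gives $O(\delta/\varepsilon)$.
By Lemma \ref{lm:hide}(c) and Cauchy's inequality, the alarms contribute $O(\theta\varepsilon\sqrt b)$. Therefore
\begin{equation}\label{eq:main}
\varepsilon T(\theta)\lesssim\delta/\varepsilon+\theta\varepsilon\sqrt b+\bS[\nu(\mathcal R)],
\end{equation}
where $\mathcal R$ is the event that there is no alarm, that $V$ stays below $y_3$ on the merged path, and that $V(A\cup J)\geq y_4$.
On $\mathcal R$ some call was rejected, so $\bS[\nu(\mathcal R)]\lesssim\theta\varepsilon b$ by Lemma \ref{lm:hide}(b). Now use \eqref{eq:RT}.
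\end{proof}

To do better, we show that a small number of rejected calls can hardly ever carry $V$ from $y_3$ to $y_4$. If they could, then
on the rare occasions when they arrive together the maximum would make a large jump, and \eqref{eq:near} leaves too little room for such jumps.

\begin{lemma}\label{lm:sharp}
If $I=[1.2,1.8]$, $b^{-3}\leq h\leq1/100$ and $4\sqrt\delta\leq\eta\leq1/4$, then
$$R_I(h,\eta)\lesssim\delta/\eta^2+h\sqrt b.$$
\end{lemma}

\begin{proof}
By \eqref{eq:RT} and \eqref{eq:main}, it suffices to show that the average of $\bS[\nu(\mathcal R)]$ over $\theta\in[0,2h]$ is $O(\varepsilon h\sqrt b)$. Put
$$
N=\lfloor\sqrt b/10\rfloor,\qquad\gamma=e^{-6N},\qquad\alpha=(y_4-y_3)/(4N).
$$
By Lemma \ref{lm:hide}(b), the part of $\mathcal R$ on which $\Lambda$ or the number of rejections exceeds $N$ contributes $O(h\varepsilon b/N)$.
This is acceptable, so we suppose that both are at most $N$.

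Let $B$ consist of the rejected calls in $J$, and let $A'$ be $A$ together with the accepted calls in $J$. Let $(D_s)_{0\leq s\leq\gamma}$ be a further independent
process of calls with the original rates. Write $\overline V$ for $V$ truncated to the interval $[y_3,y_4]$. Say that the outcome is \emph{stable} if
$$
|\overline V(A'\cup B'\cup D_s)-\overline V(A'\cup B')|\leq\alpha\qquad\text{for all }B'\subset B\text{ and }s\leq\gamma .
$$

\emph{Unstable outcomes.} If $B$ is a Poisson configuration with mean size $\Lambda'$ and $G\geq0$, then
$E\sum_{B'\subset B}G(B')=e^{\Lambda'}EG(B)$. This is the multivariate Mecke formula (Last and Penrose (2017)). So, at the cost of a factor $e^N$, we need only
consider $B'=B$, for which $A'\cup B=A\cup J$. The unstable outcomes thus contribute at most $\varepsilon e^N\bS[\one\{\tau\in I\}\one_{W(\theta\tau/2)}]$, up to the discarded event, where
$$
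W(v)=\Big\{\sup_{s\leq\gamma}|\overline V_{\tau+v+s}-\overline V_{\tau+v}|>\alpha\Big\}
$$
refers to the ordinary process under $P$.

Let $q=\lceil e^{2N}\rceil$, $\eta_1=q^2\sqrt\delta$ and $z=e^{\eta_1}y$. If $\tau\in I$ and $\tau_z\leq\tau+3h$, then $M_t<y\leq e^{-\eta_1}M_{t+6h}$ for all
$t\in[\tau-3h,\tau)$. Hence \eqref{eq:sub}, \eqref{eq:log} and Lemma \ref{lm:crude} give
$$
\bS[\one\{\tau\in I,\ \tau_z\leq\tau+3h\}]\leq2R^*_{[1,2]}(6h,\eta_1)\leq2R^*_{[1,2]}(6h/q,q\sqrt\delta)\lesssim b^2/q .
$$
Off this event, for $v\leq2h$, we may replace $V$ by the martingale $V'$ stopped at $\tau_z$. Let $W'(v)$ be the corresponding event.

Let $\chi$ be the convex function that vanishes below $y_3$ and has $\chi''=\one_{[y_3,y_4]}$. Then
$\chi(u')-\chi(u)-\chi'(u)(u'-u)\geq\frac12(\overline{u'}-\overline u)^2$. We condition on the past at $\tau$ and stop at the first oscillation larger than $\alpha$ to get
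$$
\tfrac12\alpha^2P(W'(v))\leq E\chi(V'_{\tau+v+\gamma})-E\chi(V'_{\tau+v}).
$$
The integral of the right side over $0\leq v\leq2h$ is at most
$$
\gamma E\chi(V'_{\tau+3h})\leq\gamma(y_4-y_3)(z-y+Eo_z).
$$
Since $y_4-y_3\geq\varepsilon y$, the bounds \eqref{eq:overshoot} and \eqref{eq:overlap} show that the average contribution of the unstable outcomes is at most a constant times
$$
\varepsilon e^N\Big(\frac{b^2}q+\frac{N^2\gamma\eta_1}{\varepsilon h}\Big)\lesssim\varepsilon b^4e^{-N}\leq\varepsilon h\sqrt b .
$$

\emph{Stable outcomes.} Form a \emph{new path} as follows. Follow the merged path until time $\tau$. Then run $D$ for time $\gamma$, and
insert the calls of $B$ at independent uniform times in this last interval.

Let $B_i$ consist of the first $i$ inserted calls. On $\mathcal R$, the numbers $\max_{j\leq i}\overline V(A'\cup B_j)$ increase from $y_3$ to $y_4$ in at most $N$ steps,
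so some step is at least $4\alpha$. The running maximum is below $y_3$ at time $\tau$. By stability, the new path therefore has a draw $k$ with
\begin{equation}\label{eq:jump}
M_{k-1}<y_4,\qquad M_k>y_3,\qquad\Delta_k\geq2\alpha\geq\varepsilon y/(2N).
\end{equation}

We compare with the reference experiment in which every offer is accepted, so that $B$ is empty.
Given the original path, the accepted calls have density $e^\Lambda\prod\kappa\leq e^N$ with respect to the reference.
Given also the accepted calls, $B$ is Poisson with an intensity $\zeta(x)\,dx$, where $\zeta\leq1$ and $\int\zeta\,dx\leq N$.
The sum of $\zeta$ over the calls of $D$ exceeds $1$ with probability at most $\gamma N$, which contributes only $O(\varepsilon\gamma N)$.
Otherwise, the sum $\Sigma$ of $\zeta$ over all calls in the last interval is at most $N+1$. Summing over the possible choices of $B$ among these calls shows that
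their law, so restricted, has density at most
$$
\sum_{j\leq N}\frac{(\Sigma/\gamma)^j}{j!}\leq\gamma^{-N}e^{N+1}
$$
with respect to the law of $D$.

In the reference experiment, the new path uses the original calls only up to $\tau$, where $\nu$ has density at most $\varepsilon$. Under $P$, its calls are
an initial segment of a sequence of independent uniform calls of total Poisson duration $2+\theta+\gamma\leq4$, so \eqref{eq:overlap} applies.

For a given path and draw, the levels satisfying \eqref{eq:jump} are at most $2N\Delta_k/\varepsilon$. If there are any, they lie in an interval of length
at most $\Delta_k+\varepsilon M_{k-1}\lesssim N\Delta_k$. Their measure is therefore $O(N^2\Delta_k^2/\varepsilon)$. By \eqref{eq:near}, the remaining stable outcomes contribute at most
a constant times
$$
e^{2N+1}\gamma^{-N}N^2\delta\leq\delta^{0.9}\leq\varepsilon h\sqrt b,
$$
because $\gamma^{-N}=e^{6N^2}\leq\delta^{-0.06}$.
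\end{proof}

\section{Counting the Windows}

Take $I=[1.2,1.8]$, $\eta=C_0\sqrt\delta$ and $h=c_0/\sqrt b$, where $C_0$ is large and $c_0$ is small. Apply \eqref{eq:rec} successively at
$(2^{-j}h,2^j\eta)$, and stop at the first $j$ with $2^j\geq b^2$. For small $\delta$, Lemma \ref{lm:sharp} applies at every step, and the product of the
exponential factors is at most $2$. We bound the last term by \eqref{eq:log} and Lemma \ref{lm:crude}. The result is
$$
R_I^*(h,2\eta)\lesssim\sum_{j\geq0}\Big(\frac\delta{4^j\eta^2}+\frac{h\sqrt b}{2^j}\Big)+b\Big(\frac\delta{b^4\eta^2}+\frac hb\Big)\lesssim\frac1{C_0^2}+c_0 .
$$
We fix $C_0$ and $c_0$ so that $R_I^*(h,2\eta)\leq1/4$.

On the other hand, \eqref{eq:growth} gives
$$
\frac1h\sum_w\int_{[t,t+h]\subset I}E\big(M_{t+h}^2-M_t^2\big)\,dt\geq2 .
$$
Write $M_{t+h}^2-M_t^2$ as the measure of the levels in $(M_t,M_{t+h}]$, and divide these levels into three classes.
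Those above $e^{2\eta}M_t$ contribute $e^{4\eta}R_I^*(h,2\eta)\leq1/2$. Those above $(1-\xi)M$ contribute $O(\xi)$ by \eqref{eq:overlap}, and we fix $\xi>0$ so that
this is at most $1/2$.

If any levels remain, then $M-M_t\geq\xi M_t$, and their measure is $O(\eta M_t^2)=O(\eta M_t(M-M_t))$.
By \eqref{eq:near} they contribute $O(\eta\sqrt\delta/h)=O(\delta\sqrt b)$ in each window. Together they must contribute at least $1$, and there are
only $O(\log d)$ windows. We have arrived at the following bound.

\begin{proposition}\label{pr:gap}
There are absolute constants $c,\delta_0>0$ with the following property. If $F$ has order at most $d$, where $d\geq3$, if $EF^2=1$, and if
$E\max_kU_k^2\geq4-\delta$ for some $0<\delta\leq\delta_0$, then
$$
\delta\sqrt{\log(1/\delta)}\geq\frac c{\log d}.
$$
\end{proposition}

This inequality implies $\log(1/\delta)\lesssim\log\log d$, and hence $\delta\geq c/(\log d\,\sqrt{\log\log d})$.
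The proof of Theorem \ref{thm:main} is complete.

\section{Observations and Connections}

Each factor in the answer can be seen in the example. To make the gap of order $L^{-2}$, we spread the second moment over about $L$ orders of magnitude and
determined the maximum to relative accuracy $1/L$. This took about $L^2$ labels. A statistic of order $d$ offers about $\log d$ time scales in which to reveal them, and
we fitted $\sqrt{\log L}$ labels into each scale. Lemma \ref{lm:sharp} is the reason that no other design can do better by more than a constant factor.

The martingales in \eqref{eq:PS} have orders one and two. So the constant $4$ is not best possible in the Max-Averages Inequality or in the
Quadratic Permutation Inequality, nor in Doob's inequality for the analogous martingales of any fixed degree. Yet no single number below $4$ serves in all degrees.

Our constants $c$ and $C$ are not explicit, and the theorem does not identify the best constant in any one of these inequalities.
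It also does not cover the weighted martingales of Pozdnyakov and Steele, which depend on the sequence of the draws.
We do not know whether $(4-K_d)\log d\,\sqrt{\log\log d}$ has a limit.

\end{document}
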